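# The limits of constant-length shrinkage for a normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimates of the mean of $X\sim\mathcal N_d(\theta,I)$ that move the observation by a constant length, in a direction which may be any measurable function of $X$. Let $H$ be their best uniform gain in quadratic risk over $X$ on a parameter set $\Theta$, and let $G$ be the best uniform gain of all estimates. For every star-shaped $\Theta$ we prove $G-H\le C\sqrt G\,\ln(2+G)$ with an absolute constant $C$. The exponent $1/2$ is optimal: we construct convex polytopes with $G\to\infty$ and $G-H\ge c_0\sqrt{G/\ln G}$. Without the star-shape condition, $H/G$ can be arbitrarily small even when $G$ is large. For convex $\Theta$ we also prove $G\le 10.27\,H$, where the constant cannot be lowered below $\pi^2$. The nearly optimal directions come from a minimax theorem and are not explicit in general.

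**Keywords:** shrinkage estimator, improved estimation, quadratic risk, restricted parameter set, Fisher information, Cheeger inequality, random code.

**AMS Subject Classification:** 62F10, 62C20, 62J07.

## 1. Introduction

Let $X\sim\mathcal N_d(\theta,I)$, where $\theta$ lies in a known nonempty set $\Theta\subset\mathbb R^d$. An estimate $\delta=\delta(X)$ is judged by the risk
$$\mathcal R(\theta,\delta)=\mathbf E_\theta\|\delta-\theta\|^2 .$$
Since $\mathcal R(\theta,X)=d$, we call $d-\mathcal R(\theta,\delta)$ the *gain* of $\delta$.

James and Stein [9] obtained a positive gain for $d\ge3$ from a correction of length $(d-2)/\|X\|$. Hudson [8] extended their estimate to a class of exponential families. Pchelintsev [14] proposed the correction of constant length
$$\delta^*=X-c\,X/\|X\|, \tag{1}$$
which dominates $X$ on bounded sets for $d\ge2$. Kologrivova and Pchelintsev [10] carried this idea to Hudson's families. In the normal case their risk formula guarantees the gain $(d-1)^2/(\tau+\sqrt d)^2$ on the ball $\|\theta\|\le\tau$. The quadratic term in the risk of such an estimate is exactly $c^2$, which is what makes the risk easy to control.

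These works fix the direction of the correction and compare the result with $X$ and the James–Stein estimate. We ask how far the method can go when the direction is adapted to $\Theta$. Consider all estimates
$$\delta=X-c\,u(X),\qquad c\ge0,\quad \|u(x)\|=1\ \text{ for all }x, \tag{2}$$
and put
$$G(\Theta)=\sup_{\delta}\,\inf_{\theta\in\Theta}\bigl(d-\mathcal R(\theta,\delta)\bigr),\qquad 
H(\Theta)=\sup_{\delta\text{ of the form (2)}}\,\inf_{\theta\in\Theta}\bigl(d-\mathcal R(\theta,\delta)\bigr).$$
Then $0\le H\le G\le d$, and $d-G$ is the minimax risk on $\Theta$. The difference $G-H$ is the price of the constant length.

The closest earlier results concern a noise-free analogue. For large dilates of a fixed domain, $G$ is governed by the first Dirichlet eigenvalue $\lambda_1$ (Levit [12], Bickel [1]). By Lemma 2.1 below, $\sqrt H$ is a smoothed version of the Cheeger constant $h_1$, so $H\le G$ corresponds to Cheeger's inequality $h_1^2\le4\lambda_1$. For convex domains, Parini [13] and Brasco [4] proved the reverse inequality $4\lambda_1\le\pi^2h_1^2$. These results do not cover a fixed noise level with growing dimension, where $G$ is large. We know of no earlier comparison of $G$ and $H$ for general parameter sets.

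Our aim is to determine the order of $G-H$. Call $\Theta$ *star-shaped* if some $\theta_0\in\Theta$ is joined to every point of $\Theta$ by a segment in $\Theta$. We show that the largest value of $G-H$ over star-shaped sets has order $\sqrt G$ up to logarithmic factors. In particular, $H/G\to1$ as $G\to\infty$, uniformly in the dimension and in the star-shaped set.

Sect. 2 contains the upper bound (Theorem 2.2), the lower bound (Theorem 2.3), and a bound for convex sets that is useful also when $G$ is small (Theorem 2.4). Sect. 3 treats balls, sparse vectors and the Gamma distribution.

## 2. Main results

Let $\varphi_t$ be the density of $\mathcal N_d(0,tI)$, let $\varphi=\varphi_1$, and let $Z$ denote a standard normal vector. For a prior $\mu$ put $m_\mu=\mu*\varphi$. For a density $m$ put
$$I(m)=\int\frac{\|\nabla m\|^2}{m}\,dx,\qquad T(m)=\int\|\nabla m\|\,dx .$$
Then $T(m)^2\le I(m)$. Let $\mathcal P(\Theta)$ be the set of finitely supported priors on $\Theta$, and let
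$$h=h(\Theta)=\inf_{\mu\in\mathcal P(\Theta)}T(m_\mu).$$
By Brown's identity [5], the Bayes risk of a compactly supported prior $\mu$ is $d-I(m_\mu)$. Hence
$$G\le I(m_\mu)\qquad\text{for all }\mu\in\mathcal P(\Theta). \tag{3}$$

The following lemma is a version of the continuous max-flow min-cut duality (compare [18]).

**Lemma 2.1.** *For every $\Theta$ we have $H=h^2$. Moreover, $h\le T(m_\mu)$ for every prior $\mu$ with compact support in $\Theta$.*

**Proof.** The gain of (2) is $2cB(\theta,u)-c^2$, where
$$B(\theta,u)=\mathbf E_\theta\langle X-\theta,u(X)\rangle=-\int\langle\nabla\varphi(x-\theta),u(x)\rangle\,dx .$$
Averaging over $\mu$ gives $\inf_\Theta B(\theta,u)\le T(m_\mu)$. Therefore $H\le T(m_\mu)^2$, and in particular $H\le h^2$.

The fields with $\|u\|\le1$ form a convex weak-* compact subset of $L^\infty$, on which $B(\theta,\cdot)$ is linear and continuous. By the minimax theorem [6], one of them satisfies $B(\theta,u)\ge h$ for all $\theta\in\Theta$.

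Divide $\mathbb R^d$ into cubes of side $\varkappa\le1$. On each cube the average of $u$ is $\lambda e$, with $\|e\|=1$ and $0\le\lambda\le1$. Put $\tilde u=e$ on a fraction $(1+\lambda)/2$ of the cube, and $\tilde u=-e$ on the rest. Then $\tilde u$ is a unit field with the same averages. Summing the oscillations of $\nabla\varphi(\cdot-\theta)$ over the cubes gives $|B(\theta,\tilde u)-B(\theta,u)|\le C_d\varkappa$, uniformly in $\theta$. Taking $c=h$ and $\varkappa\to0$ proves $H\ge h^2$. ∎

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $d\ge1$ and all star-shaped $\Theta\subset\mathbb R^d$,*
$$\sqrt G-\sqrt H\le C\ln(2+G).$$
*Consequently $G-H\le2C\sqrt G\,\ln(2+G)$.*

The proof adds noise in small steps to a prior that nearly attains $h$. Each step halves the dispersion of the length of the score, up to a logarithmic error. We use two known inequalities.

- The Maurey–Pisier inequality [15]: for convex $\Psi$, smooth $f$ with polynomially bounded gradient, and an independent copy $Z'$ of $Z$,
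$$\mathbf E\Psi\bigl(f(Z)-\mathbf Ef(Z)\bigr)\le\mathbf E\Psi\bigl(\tfrac\pi2\langle\nabla f(Z),Z'\rangle\bigr).$$
- The Gaussian isoperimetric inequality [3]: a set has Gaussian perimeter at least that of a half-space of the same standard Gaussian measure.

Step 3 combines isoperimetry with the coarea formula as in Ledoux [11]. Gaussian concentration of the log-density of a mixture was used for channel codes by Polyanskiy and Verdú [16].

**Proof.** By translation, take $\theta_0=0$. For $\nu\in\mathcal P(\Theta)$ and $t\ge1$, the density $\nu*\varphi_t$ is the dilation by $\sqrt t$ of $m_{\nu'}$ for some $\nu'\in\mathcal P(\Theta)$. Thus
$$I(\nu*\varphi_t)\ge G/t,\qquad T(\nu*\varphi_t)\ge h/\sqrt t. \tag{4}$$
This is the only use of the shape of $\Theta$.

Put $r=\sqrt G$ and $L=\ln r$. Let $K\ge1$ be an absolute constant, chosen in Step 4. Below, $C$ denotes absolute constants independent of $K$, and $C_K$ denotes constants depending only on $K$. We may assume that $h+1\le r$ and that $r$ exceeds any given $C_K$, since otherwise the assertion is trivial. Set
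$$\varepsilon=K/r,\qquad n=\lceil\log_2r\rceil,\qquad t_j=1+j\varepsilon\quad(0\le j\le n+1).$$
Then $\varepsilon\le1$, $t_j\le2$ and $r(t_j-1)\le C_KL$.

Fix $\mu\in\mathcal P(\Theta)$ with $T(m_\mu)\le h+1$. Let $\theta\sim\mu$, and let $X_t$ be $\theta$ plus an independent standard Brownian motion at time $t$. Write
$$m_t=\mu*\varphi_t,\qquad S_t=\nabla\ln m_t(X_t),\qquad \rho_t=\|S_t\| .$$
For $t<t'$ we have $\nabla m_{t'}=\nabla m_t*\varphi_{t'-t}$, that is, $\mathbf E(S_t\mid X_{t'})=S_{t'}$. Together with (4), this gives $h/\sqrt t\le\mathbf E\rho_t\le h+1\le r$ for $t\ge1$. From now on let $t=t_j$ and $t'=t_{j+1}$, with $j\le n$. Then
$$0\le\mathbf E\rho_t-\mathbf E\rho_{t'}\le1+r(t'-1)\le C_KL. \tag{5}$$
Define
$$D=\ln m_t(X_t)-\ln m_{t'}(X_{t'}),\qquad \bar D=\mathbf E(D\mid\theta),\qquad \zeta=(Kr/2-\bar D)_+ .$$

*Step 1. A lower bound for $\bar D$.* Suppose that $\alpha=\mu(\zeta>0)$ is positive. Let $\nu$ be $\mu$ conditioned on $\{\zeta>0\}$, and put $q_v=\nu*\varphi_v$. We have $m_t\ge\alpha q_t$ and $\int q_{t'}\ln m_{t'}\le\int q_{t'}\ln q_{t'}$. De Bruijn's identity $\frac d{dv}\int q_v\ln q_v=-\frac12I(q_v)$ and (4) therefore give
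$$\int\bar D\,d\nu\ge\frac12\int_t^{t'}I(q_v)\,dv+\ln\alpha\ge\frac{Kr}{2t'}+\ln\alpha .$$
Hence, also when $\alpha=0$,
$$\mathbf E\zeta\le\tfrac12Kr(t'-1)+1\le C_KL. \tag{6}$$

*Step 2. The fluctuations of $D$.* Put
$$\Psi(x)=\frac{x^2}{r+|x|},\qquad Q_t=\mathbf E\Psi(\rho_t-r).$$
The function $\Psi$ is even, convex and 1-Lipschitz, and it satisfies
$$\Psi(\lambda x)\le\max(|\lambda|,\lambda^2)\Psi(x),\qquad \Psi(x+y)\le2\Psi(x)+2\Psi(y).$$

Let $e=S_{t'}/\rho_{t'}$, or a fixed unit vector if $\rho_{t'}=0$. Then $\mathbf E\langle S_t,e\rangle=\mathbf E\rho_{t'}$. The variable $w=\|S_t-\rho_te\|$ satisfies $w^2=2\rho_t(\rho_t-\langle S_t,e\rangle)$. There are two cases.

- If $\rho_t\le2r$, then $\Psi(w)\le w^2/r\le4(\rho_t-\langle S_t,e\rangle)$.
- If $\rho_t>2r$, then $\Psi(w)\le2\rho_t\le8\Psi(\rho_t-r)$.

Since $\|S_t-S_{t'}\|\le w+|\rho_t-r|+|\rho_{t'}-r|$, inequality (5) yields
$$\mathbf E\Psi(\|S_t-S_{t'}\|)\le C(Q_t+Q_{t'})+C_KL .$$
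Also $\mathbf E\Psi(\sqrt\varepsilon\rho_{t'})\le2\Psi(\sqrt\varepsilon\,r)+2Q_{t'}\le2K+2Q_{t'}$.

Given $\theta$, the variable $D$ is a function of the independent standard normal vectors $(X_t-\theta)/\sqrt t$ and $(X_{t'}-X_t)/\sqrt\varepsilon$. Its gradient in these vectors is $\bigl(\sqrt t(S_t-S_{t'}),-\sqrt\varepsilon S_{t'}\bigr)$. The Maurey–Pisier inequality and the scaling property of $\Psi$ give
$$\mathbf E\Psi(D-\bar D)\le C\,\mathbf E\Psi(\|\nabla D\|)\le C(Q_t+Q_{t'})+C_KL .$$

Let $\xi$ be a standard exponential variable, independent of everything else. Put
$$V=(D-\bar D-\zeta-\xi)/K,\qquad P=\mathbf E\Psi(V).$$
Using (6) and $\Psi(x/K)\le\Psi(x)/K$, we obtain
$$D-\xi\ge\frac{Kr}2+KV,\qquad |\mathbf EV|\le C_KL,\qquad P\le\frac CK(Q_t+Q_{t'})+C_KL. \tag{7}$$

*Step 3. Isoperimetry.* Define the nondecreasing function
$$\Lambda(x)=\sqrt{(2x-\ln(4\pi x))_+}\quad(x\ge1),\qquad \Lambda(x)=0\quad(x<1).$$
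Let $\gamma$ be the standard Gaussian measure. We claim that a set of measure $p\le e^{-x}$ has Gaussian perimeter at least $p\Lambda(x)$.

By monotonicity it suffices to take $p=e^{-x}$ with $x\ge1$. The half-space $\{y_1>z\}$ of measure $p$ has $z>0$. Its perimeter is $p\lambda$, where $\lambda\ge z$ by Mills' inequality. Thus
$$2x=z^2+\ln(2\pi\lambda^2)\le\lambda^2+\ln(2\pi\lambda^2).$$
Either $\lambda^2>2x$, or this gives $\lambda^2\ge2x-\ln(4\pi x)$. In both cases $\lambda\ge\Lambda(x)$, which proves the claim.

If $f>0$ is smooth and $\int f\,d\gamma=1$, then $\gamma(f>v)\le1/v$. The coarea formula now gives
$$\int\|\nabla f\|\,d\gamma\ge\int_0^\infty\Lambda(\ln v)\,\gamma(f>v)\,dv=\int f\;\mathbf E\Lambda(\ln f-\xi)\,d\gamma .$$
Given $X_{t'}=y$, the vector $(X_t-y)/\sqrt\varepsilon$ has density $f(z)=m_t(y+\sqrt\varepsilon z)/m_{t'}(y)$ with respect to $\gamma$. For this density, $\ln f=D$ and $\|\nabla f\|/f=\sqrt\varepsilon\rho_t$. Therefore
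$$\bar\rho:=\mathbf E(\rho_t\mid X_{t'})\ge\varepsilon^{-1/2}\,\mathbf E\bigl(\Lambda(D-\xi)\mid X_{t'}\bigr). \tag{8}$$

Next, for all real $v$,
$$\varepsilon^{-1/2}\Lambda(Kr/2+Kv)\ge r+v-25\Psi(v)-C_KL. \tag{9}$$
For $|v|>r/4$ the right side is negative, because $r+v\le5|v|\le25\Psi(v)$. For $|v|\le r/4$ we use $\sqrt{(a-b)_+}\ge\sqrt a-b/\sqrt a$ to bound the left side from below by
$$\sqrt{r^2+2rv}-\frac{\sqrt2}K\ln(3\pi Kr).$$
In this range $\sqrt{r^2+2rv}\ge r+v-v^2/r\ge r+v-\frac54\Psi(v)$, and (9) follows.

*Step 4. Contraction.* By (7)–(9),
$$U:=\bar\rho-r-\mathbf E\bigl(V-25\Psi(V)\mid X_{t'}\bigr)+C_KL\ge0 .$$
Taking expectations and recalling that $\mathbf E\rho_t\le r$, we find
$$r-\mathbf E\rho_t\le25P+C_KL,\qquad \mathbf EU\le25P+C_KL. \tag{10}$$
Furthermore $\bar\rho\ge\rho_{t'}$, and $\mathbf E(\bar\rho-\rho_{t'})\le C_KL$ by (5). The definition of $U$ then shows that
$$\mathbf E\bigl|\rho_{t'}-r-\mathbf E(V\mid X_{t'})\bigr|\le50P+C_KL .$$
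Since $\Psi$ is convex and 1-Lipschitz,
$$Q_{t'}\le51P+C_KL\le\frac{51C}K(Q_t+Q_{t'})+C_KL .$$
Fix $K$ so that $51C/K\le1/3$. Then $Q_{t'}\le Q_t/2+C_KL$.

As $Q_1\le\mathbf E\rho_1+r\le2r$, iteration gives $Q_{t_n}+Q_{t_{n+1}}\le C_KL$. Applying (7) and (10) with $j=n$, we get
$$r-h-1\le r-\mathbf E\rho_{t_n}\le C_KL .$$
Lemma 2.1 completes the proof. ∎

The next theorem shows that neither the exponent $1/2$ nor the condition on $\Theta$ can be given up.

**Theorem 2.3.**

*a) There is an absolute constant $c_0>0$ such that, for all sufficiently large $d$, some convex polytope $\Theta\subset\mathbb R^d$ satisfies*
$$G\ge\frac d{40000},\qquad G-H\ge c_0\sqrt{\frac G{\ln G}} .$$

*b) For each $p\in(0,1/2]$ and all sufficiently large $d$, some finite set $\Theta\subset\mathbb R^d$ satisfies*
$$G\ge pd/5,\qquad H\le144\,p^2d .$$

Both sets come from a random spherical code (Shannon [17]), sized so that a codeword is recognized with probability of order $p$. A recognized codeword calls for a long correction and an unrecognized one for a short correction. Step 2 below is a soft covering argument in the manner of Han and Verdú [7]. We do not optimize the constants.

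**Proof.** Fix $s\ge1$ and let $p\in[1/d,1/2]$. Put
$$a=\sqrt{sd},\qquad \beta=\frac s{1+s},\qquad \eta=e^{-8s},\qquad \Delta=\frac1{8\sqrt{\ln d}} .$$
Throughout, $d$ is large in terms of $s$, and $c_s$ denotes positive constants depending only on $s$.

We shall construct a finite subset $W$ of the sphere of radius $a$, with mutual distances at least $3\eta\sqrt d$, such that
$$h(W)\le\sqrt{\frac d{1+s}+2}+10p\sqrt d. \tag{11}$$
We shall also construct an estimate $\delta$ such that, for all $\|\theta\|\le a$,
$$d-\mathcal R(\theta,\delta)\ge\frac d{1+s}+\frac{a^2-\|\theta\|^2}{(1+s)^2}+\frac{pd}5\,\mathbf 1\{\operatorname{dist}(\theta,W)\le\Delta\}-1. \tag{12}$$

*Step 1. The code.* Let $\sigma$ be the uniform law on the sphere. Put $q=m_\sigma$ and $i(x,w)=\ln\bigl(\varphi(x-w)/q(x)\bigr)$. For $\|w\|=a$, the law of $i(X,w)$ under $\mathbf P_w$ does not depend on $w$. It has no atoms, since $i(\cdot,w)$ is analytic and nonconstant. Choose $\ell$ with
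$$\mathbf P_w\bigl(i(X,w)>\ell\bigr)=p .$$
Then $e^\ell\ge\mathbf P_w(i\le\ell)\ge1/2$. Jensen's inequality gives $i(x,w)\le\langle x,w\rangle$, and $\mathbf P_w(\langle X,w\rangle>2a^2)<1/d$. Hence $\ell\le2sd$.

Put $N=\lceil d^4e^\ell\rceil$, so that $N\le2d^4e^\ell$ and $N\le e^{3sd}$. Let $W=\{w_1,\dots,w_N\}$ be an independent sample from $\sigma$. A cap of chordal radius $3\eta\sqrt d$ has measure at most $(3\eta)^{d-1}$. So the separation fails with probability at most $N^2(3\eta)^{d-1}\to0$.

*Step 2. Proof of (11).* Under the prior $\sigma$ the posterior mean is parallel to $X$. Its loss is therefore at least the squared distance from $\theta$ to the line $\mathbb RX$. This squared distance is distributed as $a^2Y/(Y+Y')$, where $Y\sim\chi^2_{d-1}$ and $Y'=(a+Z_1)^2$ are independent. By the Cauchy–Schwarz inequality,
$$\mathbf E\frac Y{Y+Y'}\ge\frac{(\mathbf EY)^2}{\mathbf EY(Y+Y')}=\frac{d-1}{a^2+d+2}.$$
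Brown's identity now gives $T(q)^2\le I(q)\le d/(1+s)+2$.

Let $m=N^{-1}\sum_j\varphi(\cdot-w_j)$. Write $\nabla\varphi(x-w)=g_0(x,w)+g_1(x,w)$, where $g_0$ is the restriction to $\{i\le\ell\}$. The centered sample mean of $g_1$ has expected $L^1$ norm at most
$$2\,\mathbf E_w\|X-w\|\mathbf 1\{i>\ell\}\le4p\sqrt d+e^{-c_sd}.$$
On $\{i\le\ell\}$ we have $\varphi(x-w)\le Nd^{-4}q(x)$. Hence the centered sample mean of $g_0$ has expected $L^1$ norm at most
$$\int\Bigl(\frac1N\int\|g_0\|^2d\sigma\Bigr)^{1/2}dx\le d^{-2}\int\Bigl(q(x)\int\|x-w\|^2\varphi(x-w)\,d\sigma(w)\Bigr)^{1/2}dx\le d^{-3/2}.$$
Thus $\mathbf E\int\|\nabla m-\nabla q\|\le5p\sqrt d$. By Markov's inequality, (11) holds with probability at least $1/2$.

*Step 3. Recognizing a codeword.* Define
$$A(w)=\Bigl\{x:\ i(x,w)>\ell+8\ln d,\quad \|x-w\|^2\le\bigl(1+\tfrac{\eta^2}2\bigr)d,\quad \|\beta x-w\|\ge\tfrac23\sqrt d\Bigr\}.$$
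Under $\mathbf P_w$ the last two conditions hold with probability at least $1-e^{-c_sd}$. For the last one, note that $\mathbf E_w\|\beta X-w\|^2=\beta d\ge d/2$.

If $\|\theta-\theta'\|\le\Delta$, the likelihood ratio $d\mathbf P_{\theta'}/d\mathbf P_\theta$ is at least $e^{-1/4-\Delta^2/2}\ge3/4$ outside an event of $\mathbf P_\theta$-probability at most $d^{-2}$. Therefore, for every Borel set $A$,
$$\mathbf P_{\theta'}(A)\ge\tfrac34\bigl(\mathbf P_\theta(A)-d^{-2}\bigr). \tag{13}$$

Let $e=w/a$. The gradient of $i(\cdot,w)$ at $x$ is $w$ minus the posterior mean, and the latter is parallel to $x$ and has norm at most $a$. Hence
$$\partial_e\,i(x,w)\ge a\bigl(1-|\langle x,e\rangle|/\|x\|\bigr).$$
Under $\mathbf P_w$ the ratio $\langle X,e\rangle/\|X\|$ concentrates exponentially at $\sqrt\beta<1$. With probability at least $1-e^{-c_sd}$, the derivative is thus at least $c_s\sqrt d$ on the whole segment $[X,X+e]$. For $v=d^{-1/3}e$ it follows that
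$$\mathbf P_{w+v}\bigl(i(X,w)>\ell+8\ln d\bigr)\ge p-e^{-c_sd}.$$
Applying (13) from $w+v$ to $w$, and then from $w$ to $\theta$, gives
$$\mathbf P_\theta(A(w))\ge\tfrac9{16}p-O(d^{-2})\ge p/2\qquad\text{if }\|\theta-w\|\le\Delta. \tag{14}$$

*Step 4. Excluding distant codewords.* Since $\int e^{i(x,w)}d\sigma(w)=1$, we have $\sigma\{w:x\in A(w)\}\le e^{-\ell}d^{-8}$ for every $x$. For fixed $\theta$, consider
$$\Sigma_\theta=\sum_j\mathbf P_\theta(A(w_j))\,\mathbf 1\{\|w_j-\theta\|\ge\eta\sqrt d\}.$$
Its mean over the random code is at most $2d^{-4}$. Its terms are independent. By the second condition in $A(w)$ and chi-square concentration, they lie in $[0,e^{-c_sd}]$. Chernoff's bound, with $e^y\le1+2y$ on $[0,1]$, gives
$$\mathbf P(\Sigma_\theta>d^{-3})\le\exp\bigl\{-e^{c_sd}(d^{-3}-4d^{-4})\bigr\}.$$
The ball of radius $a$ has a $d^{-3}$-net with at most $(3ad^3)^d$ points. So, with probability tending to one, $\Sigma_\theta\le d^{-3}$ on the whole net. Fix a code that has this property, is separated, and satisfies (11).

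The total variation distance between $\mathbf P_\theta$ and $\mathbf P_{\theta'}$ is at most $\|\theta-\theta'\|$. Consequently, for all $\|\theta\|\le a$,
$$\mathbf P_\theta(F_\theta)\le2d^{-3},\qquad\text{where }F_\theta=\bigcup\bigl\{A(w_j):\ \|w_j-\theta\|\ge\tfrac32\eta\sqrt d\bigr\}. \tag{15}$$

*Step 5. Proof of (12).* Let $\delta=w_j$ for the least $j$ with $X\in A(w_j)$, and let $\delta=\beta X$ if there is no such $j$. The gain of $\beta X$ is exactly the sum of the first two terms in (12). We compare the losses of $\delta$ and $\beta X$.

On $F_\theta$ the loss of $\delta$ is at most $4a^2$. By separation, at most one codeword $w$ satisfies $\|w-\theta\|<\frac32\eta\sqrt d$. On $A(w)\setminus F_\theta$ we have $\delta=w$, and
$$\|\beta X-\theta\|^2-\|w-\theta\|^2\ge\bigl((\tfrac23-\tfrac32\eta)^2-\tfrac94\eta^2\bigr)d\ge\tfrac25d .$$
Elsewhere the two estimates coincide. Now (14) and (15) give (12).

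*Step 6. The two sets.* For b), take $1+s=p^{-2}$ and $\Theta=W$. The assertion follows from (11), (12) and Lemma 2.1.

For a), take
$$1+s=40000,\qquad p=\frac\eta{2(1+s)^2\sqrt{d\ln d}},\qquad \Theta=\operatorname{conv}W .$$
If $\theta=\sum_j\lambda_jw_j$ is a convex combination, separation and the triangle inequality give
$$a^2-\|\theta\|^2=\frac12\sum_{j,k}\lambda_j\lambda_k\|w_j-w_k\|^2\ge\frac32\eta\sqrt d\,\sum_j\lambda_j\|w_j-\theta\|\ge\frac32\eta\sqrt d\,\operatorname{dist}(\theta,W).$$
When $\operatorname{dist}(\theta,W)>\Delta$, the second term in (12) is therefore at least $3pd/8$. Otherwise the third term equals $pd/5$. Together with (11) and $H(\Theta)\le h(W)^2$, this shows that
$$G\ge\frac d{1+s}+\frac{pd}5-1,\qquad H\le\frac d{1+s}+\frac{pd}{10}+O(1).$$
Since $pd$ has order $\sqrt{d/\ln d}$ and $G\le d$, part a) follows. ∎

Theorem 2.2 says nothing when $G$ is small. For convex sets, a constant fraction of the gain is always retained.

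**Theorem 2.4.**

*a) For all $d\ge1$ and all convex $\Theta\subset\mathbb R^d$,*
$$G\le\kappa H,\qquad \kappa=\frac{9\sqrt3}2\ln(2+\sqrt3)<10.27 .$$

*b) In no dimension can $\kappa$ be replaced by a number smaller than $\pi^2=9.869\ldots$*

The proof of a) follows Bobkov, Chistyakov and Götze [2, Sect. 4]. They bounded the Fisher information of a sum of three real variables by writing each density as a mixture of uniform densities. We use this reduction in each coordinate and sharpen their bound for three uniform variables, which would give $13.5$ in place of $\kappa$.

**Proof.** Let $J(a,b,c)$ be the Fisher information of a sum of independent uniform variables on intervals of lengths $a,b,c$. We first show that
$$J(a,b,c)\le\kappa_0(abc)^{-2/3},\qquad \kappa_0=2\sqrt3\ln(2+\sqrt3). \tag{16}$$
By scaling, assume $abc=1$ and $a\le b\le c$. The density $f$ of the sum is symmetric, unimodal and $C^1$. With $\chi=\mathbf 1_{[0,a]}$,
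$$f''(x)=\chi(x)-\chi(x-b)-\chi(x-c)+\chi(x-b-c)\in[-2,1]\quad\text{a.e.}$$

Put $M=\max f$. If $c\ge a+b$, then $M=1/c\le4^{-1/3}<3/4$. Otherwise
$$M=\tfrac14(2ab+2bc+2ca-a^2-b^2-c^2)\le\tfrac34 ,$$
by Schur's inequality $a^2+b^2+c^2+3(abc)^{2/3}\ge2(ab+bc+ca)$.

A nonnegative function $g$ on $\mathbb R$ with $g''\le k$ satisfies $g'^2\le2kg$. Applied to $f$ and to $\frac34-f$, this gives $f'^2\le\min(2f,\,3-4f)$. Substituting $v=f(x)$ on each side of the mode, we obtain
$$J\le2\int_0^{1/2}\frac{\sqrt{2v}}v\,dv+2\int_{1/2}^{3/4}\frac{\sqrt{3-4v}}v\,dv=\kappa_0 .$$

Now let $\mu\in\mathcal P(\Theta)$ and $m=m_\mu$. Take independent $X^1,X^2,X^3$ with density $m$ and an independent $Z$. By convexity of $\Theta$,
$$Y=\tfrac13(X^1+X^2+X^3)+\sqrt{2/3}\,Z$$
has density $m_\nu$ for some $\nu\in\mathcal P(\Theta)$.

Fix a coordinate $k$. Choose $(x,v)$ uniformly under the graph of $m$, and take the maximal segment through $x$, parallel to the $k$-th axis, on which $m>v$. This represents $m$ as a mixture of uniform laws on segments of random length $l$. The one-dimensional coarea formula gives
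$$\mathbf E\,l^{-1}=\tfrac12\int|\partial_km|\,dx .$$

Use this representation independently for $X^1,X^2,X^3$. Conditioning on the three segments and on $Z$, we get, for any $g\in C_c^1(\mathbb R^d)$,
$$\mathbf E\bigl(2\partial_kg(Y)-g(Y)^2\bigr)\le9\,\mathbf EJ(l_1,l_2,l_3)\le9\kappa_0\bigl(\mathbf El^{-2/3}\bigr)^3\le\kappa\Bigl(\int|\partial_km|\,dx\Bigr)^2 .$$
The supremum of the left side over $g$ is $\int(\partial_km_\nu)^2/m_\nu$. Summing over $k$ and using (3) and Minkowski's inequality,
$$G\le I(m_\nu)\le\kappa\sum_k\Bigl(\int|\partial_km|\,dx\Bigr)^2\le\kappa\,T(m)^2 .$$
Lemma 2.1 gives a).

For b), take $\Theta=[-\tau,\tau]\times\mathbb R^{d-1}$. The uniform prior on $[-\tau,\tau]\times[-R,R]^{d-1}$ has $T(m_\mu)\le1/\tau+(d-1)/R$. Letting $R\to\infty$ gives $H\le\tau^{-2}$. In one dimension, the minimax risk on $[-\tau,\tau]$ is $1-(\pi^2+o(1))\tau^{-2}$ as $\tau\to\infty$ [1, 12]. Estimating the other coordinates by themselves gives $G\ge(\pi^2+o(1))\tau^{-2}$. ∎

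## 3. Examples and corollaries

**Example 1.** Let $d\ge2$, and let $\Theta$ be the ball $\|\theta\|\le\tau$ with $\tau\le\sqrt d$. Here the radial direction of [10, 14] is exactly optimal.

To see this, let $\mu$ be uniform on the boundary sphere. Then $m_\mu(x)$ is proportional to $e^{-\|x\|^2/2}F(\tau\|x\|)$, where
$$F(z)=\sum_{k\ge0}\frac{z^{2k}}{4^k\,k!\,(d/2)_k}.$$
Termwise comparison gives $F'(z)\le zF(z)/d$ for $z\ge0$, so $m_\mu$ is radially nonincreasing. For $u(x)=x/\|x\|$ and $\|\theta\|=\tau$ it follows that
$$T(m_\mu)=B(\theta,u)=(d-1)\mathbf E_\theta\|X\|^{-1}=:c_\tau .$$
The function $\mathbf E_\theta\|X\|^{-1}$ decreases in $\|\theta\|$. So (1) with $c=c_\tau$ has gain at least $c_\tau^2$ on the ball, and Lemma 2.1 yields the following.

**Corollary 3.1.** *On the ball of radius $\tau\le\sqrt d$, $d\ge2$, we have $H=c_\tau^2$. The estimate (1) with $c=c_\tau$ has the least maximal risk among all estimates (2).*

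**Example 2.** On an unbounded set, (1) has no uniform gain, since $\mathbf E_\theta\|X\|^{-1}\to0$ as $\|\theta\|\to\infty$. Other directions can do much better. Since $G\le d$, Theorem 2.2 has the following consequence.

**Corollary 3.2.** *Let $\Theta\subset\mathbb R^d$ be star-shaped, with minimax risk $\mathcal R^*$. Then some estimate (2) satisfies*
$$\sup_{\theta\in\Theta}\mathcal R(\theta,\delta)\le\mathcal R^*+C\sqrt d\,\ln(2+d),$$
*where $C$ is an absolute constant.*

For instance, the vectors with at most $k\le d$ nonzero coordinates form a star-shaped set. It contains a $k$-dimensional subspace, so $\mathcal R^*\ge k$. If $d\to\infty$ and $k/(\sqrt d\ln d)\to\infty$, constant-length estimates therefore attain the risk $(1+o(1))\mathcal R^*$.

**Example 3.** Theorem 2.4 does not extend to all the families of [10]. Let the $X_i\sim Gamma(\theta_i,1)$ be independent, and measure gains against the risk $\sum_i\theta_i$ of $X$. For the convex set $\Theta=\{\theta\}$ we have $G=\sum_i\theta_i$. The gain of (2) is at most $2c\,\mathbf E_\theta\|X-\theta\|-c^2$, so
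$$H\le\bigl(\mathbf E_\theta\|X-\theta\|\bigr)^2\le\Bigl(2\sum_i\theta_i\Bigr)^2=4G^2 .$$
Thus $H/G\to0$ as $\theta\to0$.

## 4. Conclusion

For a normal mean with identity covariance on a star-shaped set, a correction of constant length can attain the minimax gain $G$ up to $O(\sqrt G\ln(2+G))$. On some convex polytopes every such correction loses at least a constant multiple of $\sqrt{G/\ln G}$. On general sets it can lose almost the whole gain.

We have not determined the exact logarithmic factor, nor whether the best constant for convex sets is $\pi^2$. It also remains open to find explicit nearly optimal directions for general sets, and an analogue of Theorem 2.2 for other exponential families.
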